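# Accumulated Representation Distortion in Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) deployed on a growing graph drifts away from its initial representations. We ask how far the representation of one node can travel in total. For a scalar output with a random decision threshold, this measures how often the predicted label flips. We consider nonexpansive mean-aggregation networks of depth $k$ and $m$ edge insertions into an arbitrary undirected graph. The worst case is $(2+o(1))(\log m)^k/k!$ for fixed $k$, and it is $\Theta(\min\{m,k^{3/4}\sqrt m\})$ once $k\ge C\log m$. The square root comes from a finite budget: the squared one-step changes sum to $O(k^{3/2})$, however long the graph grows. We also prove that a personalized PageRank vector with teleport probability $\alpha$ moves by $O(\alpha^{-1/4}\sqrt m)$ in total, under a mild size condition, and that this is optimal for small $\alpha$. In directed graphs, nearly linear movement is known to be possible.

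## 1 Introduction

The parameters of a deployed GNN stay fixed while its input graph keeps growing. Lu et al. (2024) study the resulting *representation distortion*, the expected squared difference between a node's output at time $t$ and at time $0$. For a single-layer graph convolutional network (GCN), they give a lower bound on it that increases with $t$.

This comparison of two snapshots says little about what happens between them. A representation may settle near a new value, or it may cross the decision boundary again and again, invalidating a stored prediction each time. We therefore ask: **if edges are only added, how often can a deployed GNN change its mind about one node?**

The naive bound is one change per insertion, and work on dynamic PageRank shows that it is almost attained in directed graphs (Jayaram et al., 2024). The better guarantees known to us require a random insertion order (Bahmani et al., 2010), an average over nodes (Zhang et al., 2016), or short walks (Jayaram et al., 2024). We obtain sharp bounds for the worst node and the worst order in an undirected graph.

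Our contributions are the following.

- We find the exact asymptotics of the accumulated distortion at fixed depth. We also show that it is polynomial in $m$ precisely when $k=\Omega(\log m)$. (see Section 2.3)
- We determine it up to absolute constants at every depth $k\ge C\log m$. (see Section 2.3)
- We bound the squared changes by an effective resistance, and construct an evolution that spends this budget in nearly equal parts. (see Section 3)
- We prove a square-root law for single-source personalized PageRank, with the optimal dependence on $\alpha$. (see Section 4)

## 2 Preliminary

### 2.1 Notations

**Graph Evolution Process.** Let $\mathcal G_0\subset\dots\subset\mathcal G_m$ be finite simple undirected graphs, where step $t$ inserts one edge $\{u_t,v_t\}$. The initial graph is arbitrary. A node that has not yet arrived is treated as isolated. Each node $v$ has a fixed feature $x_v$, and we observe one node $o$.

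**Random Walk.** Let $\tilde A_t=A_t+I$ be the adjacency matrix with self-loops. Let $d_t(v)$ be its row sums, $D_t=\mathrm{Diag}(d_t)$, and $L_t=D_t^{-1}\tilde A_t$, as in Lu et al. (2024). *The walk* is the Markov chain with transition matrix $L_t$. Put
$$h_t^j(v)=L_t^j(o,v)/d_t(v).$$
Since $\tilde A_t$ is symmetric, $h_t^j(v)=L_t^j(v,o)/d_t(o)$, and so $h_t^{j+1}=L_th_t^j$.

Logarithms are natural. The letters $c,C$ denote positive absolute constants.

### 2.2 Problem Formulation

**Assumption 1 (Nonexpansive Network).** *The network computes*
$$z_t^0(v)=\phi_0(x_v),\qquad z_t^j(v)=\phi_j\big(x_v,(L_tz_t^{j-1})(v)\big)\quad(1\le j\le k),$$
*and outputs $f_t(v)=z_t^k(v)$. The states of each layer lie in the unit ball of a normed space, and each $\phi_j(x,\cdot)$ is 1-Lipschitz.*

**Remark 1.** For bounded states, this covers the linear GCN $L^kX$ and layers $\sigma(LZW+b)$ with 1-Lipschitz $\sigma$ and $\|W\|\le1$. It also allows connections to the input features, as in APPNP (Gasteiger et al., 2019). With state bound $B$ and Lipschitz constant $\Lambda\ge1$, our upper bounds on distances hold after multiplication by $B\Lambda^k$.

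Define the one-step change and the **accumulated distortion** by
$$\Delta_t=\|f_t(o)-f_{t-1}(o)\|,\qquad \mathcal V=\sum_{t=1}^m\Delta_t .$$
Inserting edges in batches can only decrease $\mathcal V$. Suppose the output is scalar and is compared with a threshold drawn once, uniformly from $[-1,1]$. Then the label flips at step $t$ with probability $\Delta_t/2$, so the expected number of flips is $\mathcal V/2$.

Let $V(k,m)$ be the supremum of $\mathcal V$ over depth-$k$ networks, features, and evolutions with at most $m$ insertions. Clearly $V(k,m)\le2m$. It is nondecreasing in $k$, since a layer may ignore its second argument.

### 2.3 Accumulated Distortion as Depth Grows

Set $H_0(n)=1$ and $H_{j+1}(n)=\sum_{r=1}^nH_j(r)/r$.

**Theorem 1.** *For all $k,m\ge1$, we have $V(k,m)\le2\sum_{j=1}^kH_j(2m)$. Moreover:*

1. *For fixed $k$ and $m\to\infty$, $V(k,m)=(2+o(1))(\log m)^k/k!$.*
2. *If $k\to\infty$ and $k=o(\log m)$, then $V(k,m)=\big((e+o(1))(\log m)/k\big)^k$.*
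3. *If $k\le\frac18\log m$, then $V(k,m)\ge2^k$.*

**Remark 2.** Appendix C gives the proof. The lower bounds use $L^kX$ on a tree grown one leaf at a time. Up to a factor of two, they hold in expectation for independent uniform features in $\{-1,1\}$. By monotonicity in $k$, the distortion is $m^{o(1)}$ for $k=o(\log m)$ and $m^{\Omega(1)}$ for $k=\Omega(\log m)$.

Extrapolating $(\log m)^k/k!$ to $k=\log m$ would predict almost $m$ flips. The growth actually stops near $\sqrt m$.

**Theorem 2.** *Under Assumption 1, every evolution satisfies*
$$\sum_t\Delta_t^2\le256(k+1)^{3/2},\qquad\text{and hence}\qquad \mathcal V\le16(k+1)^{3/4}\sqrt m .$$
*For $m\ge2$ and $k\ge C\log m$,*
$$V(k,m)=\Theta\big(\min\{m,\;k^{3/4}\sqrt m\}\big),$$
*and a network with scalar states attains this order. If also $k\le m^2$, the linear GCN with features in $\{-1,0,1\}$ can have $\mathcal V\ge c\,k^{1/4}\sqrt m$.*

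**Remark 3.** Appendix D gives the proof. Over the whole life of a growing graph, at most $256(k+1)^{3/2}/\varepsilon^2$ single insertions move a given representation by $\varepsilon$ or more. This fails if insertions and deletions are mixed, since toggling one edge already gives $\mathcal V=\Omega(m)$ at depth one.

## 3 Methodology

The theorems rest on three lemmas, proved in Appendix B.

### 3.1 The Cost of One Insertion

**Lemma 1.** $\displaystyle \Delta_t\le2\sum_{j=0}^{k-1}\big(h_t^j(u_t)+h_t^j(v_t)\big).$

This is a nonlinear form of the rerouting estimate of Bahmani et al. (2010). Since $\sum_vd_t(v)h_t^j(v)=1$, the bounds would sum to at most $2k$ if all were evaluated in the final graph. The difficulty is that each edge is charged on arrival, and the evolution can keep steering the walk toward the newest edges.

### 3.2 A Resistance Budget

Fix $0<\alpha\le1/2$ and $\lambda=1-\alpha$. Define
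$$M_t=D_t-\lambda\tilde A_t,\qquad g_t=M_t^{-1}e_o=\sum_{j\ge0}\lambda^jh_t^j,\qquad R_t=g_t(o).$$
Here $M_t=\alpha D_t+\lambda(D_t-\tilde A_t)$ is positive definite. Thus $R_t$ is the resistance between $o$ and ground in a network where every node leaks current.

**Lemma 2.** *(a) At every step,*
$$R_{t-1}-R_t\ge\alpha\big(g_t(u_t)^2+g_t(v_t)^2\big)+\lambda\big(g_t(u_t)-g_t(v_t)\big)^2 .$$
*(b) We have $0\le R_t\le1/\alpha$. If the component of $o$ in $\mathcal G_t$ has at least $\alpha^{-1/2}$ nodes, then $R_t\le4\alpha^{-1/2}$.*

The same budget controls the test loss.

**Corollary 1.** *Let $\mathcal L_t$ be the mean loss on $n$ fixed nodes with fixed labels, for a loss that is 1-Lipschitz in the output. Then, over any horizon,*
$$\sum_t(\mathcal L_t-\mathcal L_{t-1})^2\le60(k+1)^2/n .$$

### 3.3 Spending the Budget Evenly

To reach $\sqrt m$, a constant fraction of the insertions should each attract the walk with probability of order $m^{-1/2}$. They must also do so within $O(\log m)$ steps. We achieve both by growing branches in depth-first order and matching the width of each new branch to the conductance of the network behind it (Algorithm 1 in Appendix A).

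**Lemma 3.** *Let $\ell\ge1$ be an integer and $N>4$. Start from a path with $\ell$ edges and endpoint $o$. There is a sequence of at most $51\ell N$ insertions during which between $\ell N/14$ and $13\ell N$ distinguished leaves, called targets, arrive. Just after a target arrives, the walk from $o$ reaches it before any earlier target, and within*
$$T=4\ell^2+1+330\log N$$
*steps, with probability at least $1/(160\sqrt N)$.*

This event involves no step out of a target. Its probability is therefore unchanged when we attach further edges to targets.

## 4 A Closer Look at Personalized PageRank

The personalized PageRank vector of $o$ is $\pi_t=\alpha\sum_{j\ge0}(1-\alpha)^jL_t^j(o,\cdot)$. PageRank-based GNNs use it to weight the node features.

**Theorem 3.** *Let $0<\alpha\le1/2$, and suppose the component of $o$ in $\mathcal G_0$ has at least $\alpha^{-1/2}$ nodes. Then*
$$\sum_t\|\pi_t-\pi_{t-1}\|_1^2\le24\,\alpha^{-1/2},\qquad \sum_t\|\pi_t-\pi_{t-1}\|_1\le5\,\alpha^{-1/4}\sqrt m .$$
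*Conversely, for $m\ge600\,\alpha^{-1/2}$, some such evolution with at most $m$ insertions has*
$$\sum_t\|\pi_t-\pi_{t-1}\|_1\ge c\,\alpha^{-1/4}m^{1/2-660\alpha}.$$

**Remark 4.** Appendix E gives the proof. The bounds match up to constants when $\alpha\le1/\log m$, and no exponent below $1/2$ is valid for all fixed $\alpha$. Without the condition on the component, the sum of squares is at most $6/\alpha$.

## 5 Conclusions

In a growing undirected graph, the worst-case accumulated distortion is polylogarithmic at fixed depth and obeys a square-root law beyond logarithmic depth. These results concern fixed features and mean aggregation, and the constants are not optimized. Two questions remain open. One is the exact exponent of $m$ when $k/\log m$ is a constant below $C$. The other is the power of $k$ for the linear GCN, which lies between $1/4$ and $3/4$.

## A Algorithm

A *bundle of width $w$* between two nodes consists of $w$ two-edge paths through new midpoints. Endpoints of bundles are called *junctions*. We begin with a junction $\rho$ joined to an outside node by a single edge, the *stem*. We set $\varepsilon=N^{-1/2}<1/2$ and call Grow$(\rho,1,2)$.

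**Algorithm 1: Grow$(v,p,\kappa)$**

```
1  if κ < 1: return                                  (v is abandoned)
2  while p/κ > ε:
3      w ← ⌈3κ⌉;  θ ← w/(κ + w)
4      join a new child v' to v by a bundle of width w
5      Grow(v', θp, θκ)
6      κ ← κ + w
7  join ⌊κ⌋ new children (the targets) to v, one at
   a time, by bundles of width 1                     (v is completed)
```

In the analysis, $p$ is the probability of reaching $v$, and $\kappa$ is the conductance from $v$ to the outside node and the older branches.

## B Proofs for the Lemmas

### B.1 Proof for Lemma 1

Let $\delta^j(v)=\|z_t^j(v)-z_{t-1}^j(v)\|$, so $\delta^0=0$. For any $y$, the function $(L_t-L_{t-1})y$ vanishes outside $\{u_t,v_t\}$. Its value at $u_t$ is
$$\frac{y(v_t)-(L_{t-1}y)(u_t)}{d_t(u_t)},$$
and symmetrically at $v_t$. Assumption 1 therefore gives, coordinatewise,
$$\delta^j\le L_t\delta^{j-1}+\frac{2e_{u_t}}{d_t(u_t)}+\frac{2e_{v_t}}{d_t(v_t)}.$$
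Iterate $k$ times and evaluate at $o$. ∎

### B.2 Proof for Lemma 2

(a) Let $B_t=M_t-M_{t-1}$. We have $R_{t-1}=\max_y\big(2y(o)-y^\top M_{t-1}y\big)$. Taking $y=g_t$ gives $R_{t-1}\ge R_t+g_t^\top B_tg_t$. The claim follows from
$$y^\top B_ty=y(u_t)^2+y(v_t)^2-2\lambda\, y(u_t)y(v_t).$$

(b) The first bound follows from $g_t\ge0$ and $\sum_vd_t(v)g_t(v)=1/\alpha$.

For the second, take a connected set of $\lceil\alpha^{-1/2}\rceil$ nodes containing $o$. One of them, $w$, has $g_t(w)\le\alpha^{-1/2}$, and it is joined to $o$ by a path with at most $\alpha^{-1/2}$ edges. Also
$$R_t=g_t^\top M_tg_t\ge\tfrac12\sum_{\{u,v\}\in \mathcal G_t}(g_t(u)-g_t(v))^2 .$$
Cauchy–Schwarz along the path gives
$$R_t-g_t(w)\le\sqrt{2R_t\alpha^{-1/2}}\le R_t/2+\alpha^{-1/2}.$$
Hence $R_t\le4\alpha^{-1/2}$. ∎

### B.3 Proof for Lemma 3

We first analyze one run of Algorithm 1.

**Termination and depth.** In line 3 we have $\kappa\ge1$, so $3\kappa\le w\le4\kappa$ and $3/4\le\theta\le4/5$. Each loop is therefore finite. Every call begins with $p/\kappa>\varepsilon$. A junction at recursion depth $n$ that is not abandoned thus has $\varepsilon<p\le(4/5)^n$. Since $N>4$, this gives
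$$n+1\le3\log N. \tag{1}$$

**Size.** Each pass through the loop replaces the pair $(p,\kappa)$ by the two pairs $(\theta p,\theta\kappa)$ and $(p,\kappa/(1-\theta))$. This preserves the sum of $p^2/\kappa$. It does not increase the sum of $p^2/\kappa^{3/2}$, because
$$\theta^{1/2}+(1-\theta)^{3/2}\le\frac{1+\theta}2+\frac{1-\theta}2=1 .$$
Over the final pairs of all abandoned and completed junctions, the first sum is therefore $1/2$ and the second is at most $2^{-3/2}$. An abandoned junction has $p^2/\kappa\le p^2/\kappa^{3/2}$. Hence
$$\frac17\le\frac12-2^{-3/2}\le\sum_{\text{completed}}\frac{p^2}{\kappa}\le\frac12 .$$

At a completed junction the loop ran at least once, and its last pass multiplied $\kappa$ by at most $5$. Its final pair satisfies
$$\varepsilon/5<p/\kappa\le\varepsilon. \tag{2}$$
Writing $\kappa=(p^2/\kappa)/(p/\kappa)^2$, we obtain
$$N/7\le\sum_{\text{completed}}\kappa\le25N/2 .$$
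So there are between $N/14$ and $13N$ targets. The bundles from a completed junction to its children have total width at most $2\kappa$. So at most $50N$ edges are inserted, apart from the stem.

**Hitting probability.** Consider the graph just after a target $\tau$ arrives. Let $\rho=a_0,\dots,a_n,a_{n+1}=\tau$ be its line of descent. Start the walk at $\rho$ and stop it at $\tau$. Kill it if it crosses the stem or visits a junction outside this line.

Let $w_i$ be the width of the bundle from $a_i$ to $a_{i+1}$. Let $s_i$ be the total width of the bundles from $a_i$ to its older children. With $w_{-1}=2$ and $\theta_{-1}=0$, define
$$\kappa_i=s_i+w_{i-1}(1-\theta_{i-1}),\qquad \theta_i=\frac{w_i}{\kappa_i+w_i}\qquad(0\le i\le n).$$
In line 5 we have $\theta\kappa=w(1-\theta)$. So for $i<n$, these are the algorithm's values of $\kappa$ and $\theta$ when $a_{i+1}$ was created. If $(p,\kappa)$ is the final pair of $a_n$ and $\tau$ is its $j$-th target, then
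$$p=\theta_0\cdots\theta_{n-1},\qquad \theta_n=\frac1{\kappa+j}\ge\frac1{2\kappa}.$$

Observe the walk only at junctions. From $a_i$ it crosses a bundle of width $w$ with probability $w/(2d(a_i))$, and the stem acts as a bundle of width $2$.

We claim that from $a_i$ the walk reaches $a_{i+1}$ alive with probability $\theta_i$. Run it from $a_i$ until it returns, dies, or reaches $a_{i+1}$. By induction on $i$, it dies with probability $\kappa_i/(2d(a_i))$. It advances with probability $w_i/(2d(a_i))$. This proves the claim. By (2), the walk reaches $\tau$ with probability
$$\theta_0\cdots\theta_n\ge p/(2\kappa)\ge\varepsilon/10 .$$

**Hitting time.** Since $\kappa_i\ge1$ and $1-\theta_{i-1}\ge1/5$,
$$d(a_i)\le1+w_{i-1}+s_i+w_i\le(1+5+1+4)\kappa_i .$$
After each visit to $a_i$, the walk thus dies before returning with probability at least $1/22$. The number $Z_i$ of visits to $a_i$ satisfies $\mathbb E_{a_i}Z_i\le22$.

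Every successful walk passes through $a_i$, so the Markov property gives
$$\mathbb E_\rho[Z_i\mathbf 1_{\rm success}]=\mathbb P_\rho(\text{reach }a_i)\,\mathbb E_{a_i}[Z_i]\,\mathbb P_{a_i}(\text{success})\le22\,\mathbb P_\rho(\text{success}).$$
A stay at a midpoint has mean length $3/2$, independently of the exit side. Given the sequence of junctions, each move between them therefore takes at most $5/2$ steps on average.

By (1), the mean time to reach $\tau$, conditional on success, is at most $55(n+1)\le165\log N$. By Markov's inequality, the walk succeeds within $330\log N$ steps with probability at least $\varepsilon/20$.

**Repetition along the path.** Write the initial path as $o=y_0,\dots,y_\ell$. For $i=\ell,\ell-1,\dots,1$, in this order, attach a stem at $y_i$ and run a fresh copy of Algorithm 1. This gives the stated numbers of edges and targets.

During the run at $y_i$, nothing has been attached to $y_0,\dots,y_{i-1}$. The mean time from $y_r$ to $y_{r+1}$ is then $3r+2$ for $r<i$, so the mean time from $o$ to $y_i$ is at most $2\ell^2$. The walk reaches $y_i$ within $4\ell^2$ steps with probability at least $1/2$. It next crosses the stem with probability at least $1/4$. Multiplying by $\varepsilon/20$ proves the lemma. ∎

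## C Proof for Theorem 1

**Upper bound.** An *arc* is an ordered pair $(v,w)$ with $\tilde A_m(v,w)=1$. Rank the arcs out of $v$ by time of appearance, breaking ties arbitrarily. Those present at time $t$ have ranks $1,\dots,d_t(v)$. Define
$$\gamma^j(v,w)=\max\{h_t^j(v):(v,w)\text{ is present at time }t\}.$$
For fixed $v$, this is nonincreasing in the rank. Let $\Gamma_j(n)$ be the sum of the $n$ largest values of $\gamma^j$, padding with zeros if needed. The insertions create $2m$ distinct arcs, so Lemma 1 gives
$$\mathcal V\le2\sum_{j<k}\Gamma_j(2m).$$
It remains to show that $\Gamma_j\le H_{j+1}$.

The function $\gamma^0$ is at most $1/r$ on the arc of rank $r$ out of $o$, and it vanishes on all arcs out of other nodes. Hence $\Gamma_0\le H_1$.

Now take the arc of rank $r$ out of a node $v$. Its $\gamma^{j+1}$-value equals $(L_th_t^j)(v)$ for some $t$ with $d_t(v)\ge r$. This is an average of $d_t(v)$ numbers $h_t^j(w)\le\gamma^j(w,v)$. It is therefore at most the average of the $r$ largest values of $\gamma^j$ on arcs *into* $v$.

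Let $\beta>0$ be the $n$-th largest value of $\gamma^{j+1}$. The $n$ largest values can be taken on the first $n_v$ arcs out of each $v$, where $\sum_vn_v=n$. By the preceding paragraph, $n_v\beta$ is at most the sum of $\gamma^j$ over some $n_v$ arcs into $v$. Arcs into different nodes are distinct, so summing over $v$ gives $n\beta\le\Gamma_j(n)$. Consequently
$$\Gamma_{j+1}(n)\le\sum_{r\le n}\Gamma_j(r)/r,$$
which completes the induction.

**Asymptotics.** Induction on $j$ gives $H_j(n)\sim(\log n)^j/j!$, which proves the upper bound in item 1.

Next, $H_j(n)$ is the sum of $1/(r_1\cdots r_j)$ over $1\le r_1\le\dots\le r_j\le n$. For $0<\xi<1$, the inequality $(1-1/r)^\xi\le1-\xi/r$ gives
$$\sum_{j\ge0}\xi^jH_j(n)=\prod_{r=1}^n\Big(1-\frac\xi r\Big)^{-1}\le\frac{n^\xi}{1-\xi}.$$
When $\xi=k/\log(2m)\le1/2$, this yields $V(k,m)\le4(e\log(2m)/k)^k$. That is the upper bound in item 2.

**Lower bound.** Fix $\eta\in(0,1]$, put $P=(m(\eta/4)^k)^{1/(1+\eta)}$, and suppose $P\ge3^k$. Consider the tree of positive integer sequences $(r_1,\dots,r_j)$ with $j\le k$ and $r_1\cdots r_j\le P$. Its root $o$ is the empty sequence, and deleting the last entry gives the parent. The number of edges is at most
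$$P^{1+\eta}\sum_{j=1}^k\Big(\sum_{r\ge1}r^{-1-\eta}\Big)^j\le P^{1+\eta}(4/\eta)^k=m .$$

Attach the nodes in lexicographic order. When $v=(r_1,\dots,r_k)$ arrives at time $t$, its ancestor at depth $i-1$ has $r_i$ children. Hence
$$L_t^k(o,v)\ge\prod_i(r_i+2)^{-1}.$$

Use $L^kX$ with one-hot features and the $\ell_1$ norm. The output is the probability vector $L_t^k(o,\cdot)$, which previously gave no mass to $v$. So $\Delta_t\ge2L_t^k(o,v)$. With independent uniform signs as features, averaging over $x_v$ instead gives $\mathbb E\Delta_t\ge L_t^k(o,v)$.

The boxes $\prod_i[r_i+2,r_i+3)$ with $\prod_ir_i\le P$ cover the region $\Omega=\{y:y_i\ge3,\ \prod_iy_i\le P\}$. Therefore
$$V(k,m)\ge2\int_\Omega\prod_i\frac{dy_i}{y_i}=\frac2{k!}\big(\log P-k\log3\big)^k .$$
If $k=o(\log m)$, the bracket is $(1+o(1))(\log m)/(1+\eta)$. Letting $\eta\downarrow0$ proves item 1 and, with Stirling's formula, item 2. For item 3 take $\eta=1$. The bracket is then $\frac12\log m-k\log6\ge2k$. ∎

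## D Proof for Theorem 2 and Corollary 1

### D.1 Upper Bounds

Put $K=k+1$ and $\alpha=1/K$. Then $\lambda^j\ge1/e$ for $j\le k$, so Lemmas 1 and 2(a) give
$$\Delta_t^2\le4e^2\big(g_t(u_t)+g_t(v_t)\big)^2\le60K\,(R_{t-1}-R_t). \tag{3}$$

Let $t_0$ be the first time at which the component of $o$ has at least $\sqrt K$ nodes, or $t_0=m$ if there is none. By (3) and Lemma 2(b), the steps after $t_0$ contribute at most $240K^{3/2}$ to $\sum_t\Delta_t^2$.

A step has $\Delta_t\ne0$ only if its edge lies in the component of $o$ at time $t$. Before $t_0$, that component has fewer than $K/2$ edges. So at most $K/2+1\le K$ steps $t\le t_0$ contribute, each at most $4$. The total is at most $256K^{3/2}$, and Cauchy–Schwarz gives the bound on $\mathcal V$.

For Corollary 1, let $\mu$ be uniform on the $n$ test nodes. Average $h_t^j$ over $o\sim\mu$, and set $g_t=M_t^{-1}\mu$ and $R_t=\mu^\top g_t$. The averaged Lemma 1 bounds $|\mathcal L_t-\mathcal L_{t-1}|$. The proof of Lemma 2(a) applies with $\mu^\top y$ in place of $y(o)$. Thus (3) holds for the change in loss. Finally, $M_0\succeq\alpha I$ gives $R_0\le K/n$. ∎

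### D.2 The Matching Lower Bound

First suppose $C\log m\le k\le m^{2/3}$, with $C$ large. Apply Lemma 3 with
$$s=\lfloor k/100\rfloor,\qquad \ell=\lfloor\sqrt s\rfloor,\qquad N=\frac m{100\,\ell s}\in[10,m].$$

**Network and evolution.** Features are pairs $(a,b)$, equal to $(1,0)$ unless stated otherwise. Let $\phi_0=0$, and let $\phi_j((a,b),y)$ be $ay+b$ clipped to $[-1,1]$.

Whenever a target $\tau$ arrives, pause the construction. Attach to $\tau$ one leaf with feature $(0,0)$, called a *drain*. Then attach $s$ pairs of leaves, called *probes*. Each pair consists of a leaf with feature $(1,\frac16)$ followed by a leaf with feature $(1,-\frac16)$. The total number of insertions is at most
$$51\ell N+13\ell N(2s+1)\le m .$$

**Clipping is inactive in the component of $o$.** Without clipping, the recursion is linear in $b$. At layer $j$, a complete pair contributes $\pm\frac16\sum_{i<j}2^{-i}$ at its two leaves. It contributes zero elsewhere, since the two values cancel at their common neighbor.

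At any time there is at most one unpaired probe $q$. Its contribution at $v$ is $\frac16$ times the expected number of visits to $q$ by the walk from $v$, before time $j$ and before any drain. A stay at $q$ has mean length $2$. From its target, the walk enters that target's drain before $q$ with probability $1/2$. So the expected number of visits is at most $4$.

All unclipped states thus have absolute value at most $\frac13+\frac23=1$. By induction on $j$, they are the true states. In particular, $f_t(o)=0$ whenever all probes are paired.

**Each unpaired probe moves the output.** Suppose $q$ has just been attached to $\tau$, so $d(\tau)\le2s+2$. Run the walk from $\tau$ until it enters $q$, the drain, or the adjacent midpoint. This takes $d(\tau)/3$ attempts on average, each of mean length at most $3$. The destination is uniform among the three and independent of the time taken. The walk therefore enters $q$ within $4s+4$ steps with probability at least $1/6$.

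For large $C$ we have $T+4s+4<k$. By Lemma 3, inserting $q$ moves $f(o)$ from $0$ to at least
$$\frac16\cdot\frac16\cdot\frac1{160\sqrt N}.$$
There are at least $\ell sN/14$ such insertions. Hence
$$\mathcal V=\Omega(\ell s\sqrt N)=\Omega(\sqrt{\ell sm})=\Omega(k^{3/4}\sqrt m).$$

If $k>m^{2/3}$ and $m$ is large, monotonicity gives $V(k,m)\ge V(\lfloor m^{2/3}\rfloor,m)=\Omega(m)$. Bounded $m$ is covered by $V(k,m)\ge V(1,1)\ge1$. ∎

### D.3 The Linear GCN

Let $C\log m\le k\le m^2$. Apply Lemma 3 with $\ell=\lfloor\sqrt k/1000\rfloor$ and $N=m/(64\ell)>4$. For large $C$ we have $\ell\ge1$ and $T+1\le k$.

Add to $\mathcal G_0$ two stars with $S$ leaves each. All nodes of one star have feature $+1$, all nodes of the other have feature $-1$, and the remaining features are $0$. Whenever a target arrives, join it to one of the two centers. This uses at most $64\ell N=m$ insertions in total.

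The output $f_t(o)$ is the expected feature seen after $k$ steps of the walk. First treat both centers as absorbing. The two choices of center then give outputs that differ by twice the probability of crossing the new edge within $k$ steps. The target has self-looped degree $3$, so this probability is at least $1/(480\sqrt N)$.

One of the two choices therefore gives $\Delta_t\ge1/(480\sqrt N)$. Making that choice at every target yields
$$\mathcal V=\Omega(\ell\sqrt N)=\Omega(\sqrt{\ell m})=\Omega(k^{1/4}\sqrt m).$$

In the actual graph, a walk that enters a star leaves it within $k$ steps with probability at most $km/S$. All outputs thus converge to their absorbing values as $S\to\infty$. A large finite $S$ retains half of the bound. ∎

## E Proof for Theorem 3

**Upper bound.** We have $\pi_t=\alpha D_tg_t$ and $g_{t-1}-g_t=M_{t-1}^{-1}B_tg_t$. Hence
$$\pi_t-\pi_{t-1}=\alpha(D_t-D_{t-1})g_t-\alpha D_{t-1}M_{t-1}^{-1}B_tg_t .$$
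The columns of $\alpha D_{t-1}M_{t-1}^{-1}$ are PageRank vectors, so this matrix does not increase $\ell_1$ norms. The vector $B_tg_t$ is supported on $\{u_t,v_t\}$. Its value at $u_t$ is $\alpha g_t(u_t)+\lambda(g_t(u_t)-g_t(v_t))$, and symmetrically at $v_t$. Therefore
$$\|\pi_t-\pi_{t-1}\|_1\le2\alpha g_t(u_t)+2\alpha g_t(v_t)+2\lambda|g_t(u_t)-g_t(v_t)| .$$
By Cauchy–Schwarz and Lemma 2(a),
$$\|\pi_t-\pi_{t-1}\|_1^2\le4(2\alpha+\lambda)(R_{t-1}-R_t)\le6(R_{t-1}-R_t).$$
Summing and applying Lemma 2(b) proves the first bound, as well as the bound $6/\alpha$ in Remark 4. Cauchy–Schwarz gives the second.

**Lower bound.** Use the construction of Appendix D.3 with $\ell=\lceil\alpha^{-1/2}\rceil\le2\alpha^{-1/2}$ and $N=m/(64\ell)>4$. The initial path satisfies the condition on the component of $o$.

Take $f_t(o)=\sum_v\pi_t(v)x_v$, so that $|f_t(o)-f_{t-1}(o)|\le\|\pi_t-\pi_{t-1}\|_1$. This is the expected feature after an independent random number $J$ of steps, where $\mathbb P(J\ge j)=\lambda^j$.

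With absorbing centers, the walk crosses the new edge within $J$ steps with probability at least $\lambda^{T+1}/(480\sqrt N)$. Moreover,
$$\lambda^{T+1}\ge e^{-2\alpha(T+1)}\ge e^{-34}m^{-660\alpha}.$$
Choosing centers as before gives total movement $\Omega(\sqrt{\ell m}\,m^{-660\alpha})$. The probability of leaving a star within $J$ steps is at most $m/(\alpha S)$, so a large finite $S$ again suffices. ∎

## F Related Work

### F.1 GNNs on Evolving Graphs

Lu et al. (2024) supply the ever-growing setting, the normalization, and the notion of distortion that prompted our question. They bound displacement from below for one layer, whereas we study the length of the whole trajectory at arbitrary depth.

Banihashem et al. (2026) maintain contractive nonlinear propagation under insertions and deletions. Their analysis charges a bounded change to each update, so its totals are linear in the number of updates.

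### F.2 Random Walks on Evolving Graphs

Bahmani et al. (2010) obtain a logarithmic bound on the rerouting of walks when edges arrive in random order. Zhang et al. (2016) allow arbitrary undirected updates for a uniformly random source or target. Theorem 3 needs neither kind of randomness.

Lofgren (2014) shows that adversarial orders can be costly in directed graphs. The closest work to ours is Jayaram et al. (2024). Growth of order $(\log n)^{\Theta(k)}$ for short walks on $n$ nodes underlies their Theorems 1.1 and 1.2, and we borrow their use of trees grown in depth-first order. The directed construction for their Theorem 1.3 moves mass $m^{-o(1)}$ back and forth $m^{1-\delta}$ times, for any fixed $\delta>0$. Their undirected result concerns global PageRank. For a single source in an undirected graph, our Theorem 1 gives the exact fixed-depth constant, and Theorems 2 and 3 show that the extremal exponent is $1/2$.

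The rearrangement step in Appendix C follows the idea of the maximal theorem of Hardy and Littlewood (1930). Charging large currents to a monotone effective resistance follows Christiano et al. (2011), and Lemma 2(b) is a standard type of return estimate. We are not aware of an earlier square-root bound on the total movement, or of the construction in Lemma 3 that attains it.
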